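# How many indices does a linear system need under Hausdorff perturbations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system in $\mathbb R^n$ with at most $k$ inequalities can be seen as a set of coefficient vectors, perturbed in the Hausdorff distance, or as a function on a fixed index set $T$, perturbed in the Chebyshev distance. The indexations used so far to pass from the first model to the second depend on the systems being compared. We ask whether a single Lipschitz indexation can serve all systems at once. This is impossible unless redundant inequalities are admitted. If they are, it is possible exactly when $|T|\ge (n+1)(2^{k-1}-1)+1$, and with fewer indices not even a continuous indexation exists. We also find the exact number of indices needed around a given nominal system. In fixed dimension, the number needed for a prescribed large Lipschitz constant $L$ is $(2+\Theta(1/L))^{k}$, up to a factor polynomial in $k$. For $n\ge2$, exponentially many indices remain necessary when only the feasible set and the Slater condition have to be preserved.

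**Keywords.** Linear inequality systems · Hausdorff metric · Indexation · Lipschitz selections · Borsuk–Ulam theorem

**Mathematics Subject Classification:** 90C31, 49J53, 54C65, 55M20, 55R80.

## 1 Introduction

We consider finite linear inequality systems regarded as unordered sets of coefficient vectors,
$$\{a'x\le b,\ (a,b)\in U\},\qquad U\in CL_k(\mathbb R^{n+1}). \tag{1}$$
Here $x\in\mathbb R^n$, $a'x$ is the usual inner product, and $CL_k(\mathbb R^{n+1})$ is the space of nonempty subsets of $\mathbb R^{n+1}$ with at most $k$ elements, endowed with the Hausdorff distance $d_H$. An arbitrarily small perturbation in this space may split one inequality into several. Most of the stability theory, however, is formulated for indexed systems
$$\{a_t'x\le b_t,\ t\in T\},\qquad \sigma=(a_t,b_t)_{t\in T}\in(\mathbb R^{n+1})^T, \tag{2}$$
where $T$ is fixed and perturbations are measured by the Chebyshev distance $d_\infty$. We write $\mathcal F(U)$ and $\mathcal F^T(\sigma)$ for the feasible sets of (1) and (2).

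Cánovas, Henrion, López and Parra [9] transferred calmness results from (2) to (1) by indexing every set in a way adapted to a nominal set $U_0$. To compute the Lipschitz modulus of $\mathcal F$, Beer, Cánovas, López and Parra [5] index two sets $U_1,U_2$ jointly, in a way that depends on $U_0$ and on the pair. Both papers take $T=\mathbb R^{n+1}$. This suggests the question studied here. *Can all the systems (1) be indexed once and for all by a Lipschitz mapping $U\mapsto\mathcal I_U$, and how many indices does this take?*

If the range of $\mathcal I_U$ has to be exactly $U$, no index set works, even locally (Proposition 2.1). We therefore admit redundant inequalities and require only
$$U\subset\operatorname{rge}\mathcal I_U\subset\operatorname{conv}U. \tag{3}$$
Condition (3) preserves the feasible set, the Slater points and the Lipschitz modulus. Our main result, Theorem 3.1, says that a Lipschitz mapping satisfying (3) exists if and only if
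$$|T|\ \ge\ (n+1)(2^{k-1}-1)+1. \tag{4}$$
Below this threshold there is no continuous mapping satisfying even the first inclusion of (3). Around a nominal system with $j$ inequalities, the exact threshold is
$$j\,\big[(n+1)(2^{k-j}-1)+1\big].$$
It equals $k$ when $j=k$, so the exponential growth is caused by the changes of cardinality that the Hausdorff model permits. Theorem 4.1 determines how the base of the exponential depends on the Lipschitz constant. Theorem 5.1 shows that little is gained by rescaling inequalities or discarding redundant ones.

Apart from [5, 9], the closest antecedents are of two kinds. On the positive side, the parametrization theorems for convex-valued mappings (Ornelas [14]; see [2, Chapter 9]), applied to $U\mapsto\operatorname{conv}U$, give a Lipschitz solution of (3) with infinitely many indices. On the negative side, it is well known that a finite set cannot be ordered continuously in dimension at least two. In machine learning this is called the responsibility problem [18, 12]. The case $k=2$ of (4) amounts to the Lusternik–Schnirelmann covering theorem; see [1] for related colourings of free involutions. To our knowledge, neither the sufficiency of finitely many indices for general $k$ nor an exponential lower bound has been published.

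The lower bound in (4) iterates the multiple covering theorem of Hujter and Lángi [13]. Most of the work goes into the matching construction, which must distribute the indices consistently among nested clusters of coefficient vectors at all scales.

The paper is organized as follows. Section 2 reduces the problem to a colouring problem and collects the topological tools. Section 3 proves (4) and its local version. Section 4 deals with a prescribed Lipschitz constant, and Section 5 returns to feasible sets.

## 2 Preliminaries and first results

Until Section 5 we work in $\mathbb R^p$, $p\ge1$, with an arbitrary norm $\|\cdot\|$. Systems (1) correspond to $p=n+1$. The Euclidean norm is $\|\cdot\|_2$ and its unit sphere is $\mathbb S^{p-1}$. For $U,\widetilde U\in CL_k(\mathbb R^p)$ and $\sigma,\tilde\sigma\in(\mathbb R^p)^T$,
$$d_H(U,\widetilde U):=\max\Big\{\max_{u\in U}d(u,\widetilde U),\ \max_{\tilde u\in \widetilde U}d(\tilde u,U)\Big\},\qquad d_\infty(\sigma,\tilde\sigma):=\sup_{t\in T}\|\sigma(t)-\tilde\sigma(t)\|.$$
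By a *homothety* we mean a map $y\mapsto\alpha y+y_0$ with $\alpha>0$. We put
$$N_p(k):=p(2^{k-1}-1)+1,\qquad\text{so that}\qquad N_p(1)=1,\quad N_p(k+1)=2N_p(k)+p-1. \tag{5}$$

### 2.1 Indexation mappings and colourings

Let $\mathcal I:U\mapsto\mathcal I_U\in(\mathbb R^p)^T$ be defined on a subset of $CL_k(\mathbb R^p)$. We call $\mathcal I$ a *listing* if $U\subset\operatorname{rge}\mathcal I_U$ for every $U$ in its domain, and a *relaxed indexation* if (3) always holds. Continuity and Lipschitz constants refer to $d_H$ and $d_\infty$.

All our lower bounds use the same perturbation. Given $u\in U$ and a small $\varepsilon>0$, let
$$U^w:=(U\setminus\{u\})\cup\{u+\varepsilon w,\ u-\varepsilon w\},\qquad w\in\mathbb S^{p-1}. \tag{6}$$
Note that $U^{-w}=U^w$. The familiar half-turn argument explains why redundant inequalities are needed.

**Proposition 2.1** *Let $p\ge2$, let $|U_0|<k$, and let $T$ be any set. No mapping $\mathcal I$ with $\operatorname{rge}\mathcal I_U=U$ is continuous on a neighbourhood of $U_0$ in $CL_k(\mathbb R^p)$.*

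*Proof.* Suppose that one is. Apply (6) to $U_0$ with $\varepsilon$ small, and let $w(\theta)$, $0\le\theta\le\pi$, be a path in $\mathbb S^{p-1}$ with $w(\pi)=-w(0)$. Choose $t$ such that $\mathcal I_{U_0^{w(\theta)}}(t)=u+\varepsilon w(\theta)$ holds at $\theta=0$. The set of $\theta$ for which this equality holds is closed. It is also open, since the left side always lies in the finite set $U_0^{w(\theta)}$. Hence it contains $\pi$, which is absurd because $U_0^{w(\pi)}=U_0^{w(0)}$. $\square$

A *marked set* is a pair $(U,u)$ with $u\in U\in CL_k(\mathbb R^p)$. An *$L$-colouring* is a function $\chi$ from marked sets to $T$ such that
$$\chi(U,u)=\chi(\widetilde U,\tilde u)\quad\Longrightarrow\quad\|u-\tilde u\|\le L\,d_H(U,\widetilde U). \tag{7}$$
No regularity is required of $\chi$. To turn colourings into indexations we use two known facts.

**Theorem 2.1** (see [2, Section 9.4]) *Let $\mathbb R^p$ be Euclidean, and let $K$ range over its nonempty compact convex subsets, with the Hausdorff distance.*

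*(i) The Steiner point $\operatorname{st}(K)$ belongs to $K$ and is a Lipschitz function of $K$.*

*(ii) The set $G(y,K):=\{z\in K:\|z-y\|_2\le 2d(y,K)\}$ is a Lipschitz function of $(y,K)$.*

**Lemma 2.1** *There is a constant $\gamma$, depending only on $p$ and the norm, with the following property. If an $L$-colouring with values in $T$ exists, where $L\ge1$, then there is a $\gamma L$-Lipschitz relaxed indexation $CL_k(\mathbb R^p)\to(\mathbb R^p)^T$.*

*Proof.* Put $g_t(U):=u$ whenever $\chi(U,u)=t$. By (7), $g_t$ is well defined and $L$-Lipschitz on its domain. Extend each coordinate of $g_t$ to $CL_k(\mathbb R^p)$ without increasing its Lipschitz constant (take $g_t=0$ if the domain is empty), and define
$$\mathcal I_U(t):=\operatorname{st}\big(G(g_t(U),\operatorname{conv}U)\big)\in\operatorname{conv}U .$$
The map $U\mapsto\operatorname{conv}U$ is nonexpansive, so Theorem 2.1 gives the Lipschitz bound. If $t=\chi(U,u)$, then $G(g_t(U),\operatorname{conv}U)=\{u\}$, and hence $\mathcal I_U(t)=u$. $\square$

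### 2.2 On coverings of spheres and extension of mappings

As usual, a space is $c$-connected if it is nonempty and every continuous map into it from a sphere of dimension at most $c$ is null-homotopic. In particular, $(-1)$-connected means nonempty.

**Theorem 2.2** *(i)* [13, Theorem 4(3)] *If $s$ closed subsets of $\mathbb S^{p-1}$, none containing two antipodal points, cover each point at least $q\ge1$ times, then $s\ge 2q+p-1$.*

*(ii)* [6, Lemma 10.3] *If a finite complex is the union of two $c$-connected subcomplexes with $(c-1)$-connected intersection, then it is $c$-connected.*

*(iii)* (Kuratowski–Dugundji; see [7, Chapter III]) *Let $X_0$ be a closed subset of a compact metric space $X$ with $\dim(X\setminus X_0)\le c$, where $c\geq 0$. Let $Y$ be a $(c-1)$-connected compact polyhedron. Then every continuous map $X_0\to Y$ extends continuously to $X$.*

We need the standard equivariant form of (iii).

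**Corollary 2.1** *In Theorem 2.2(iii), assume that a finite group acts continuously on $X$ and $Y$, that the action on $X$ is free, that $X_0$ is invariant, and that the given map is equivariant. Then the extension can be chosen equivariant.*

*Proof.* Cover $X$ by closed sets $K_1,\dots,K_s$, each disjoint from its nontrivial translates. Suppose that an equivariant extension $f$ is defined on a closed invariant set $X_{i-1}\supset X_0$. Extend it from $K_i\cap X_{i-1}$ to $K_i$ by Theorem 2.2(iii), and set $f(gx):=gf(x)$ on the translates of $K_i$. This gives a continuous equivariant map on $X_i:=X_{i-1}\cup\bigcup_g gK_i$. Finally, $X_s=X$. $\square$

## 3 The least number of indices in the Hausdorff setting

In this section we abbreviate $N:=N_p$. The first lemma shows that a continuous listing must repeat each coefficient vector many times, in order to be ready for its possible splittings.

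**Lemma 3.1** *Let $T$ be finite and let $\mathcal I$ be a continuous listing on an open set $\Omega\subset CL_k(\mathbb R^p)$. For $u\in U\in\Omega$, put $T(U,u):=\{t:\mathcal I_U(t)=u\}$. Then*
$$|T(U,u)|\ge N(k-|U|+1).$$

*Proof.* We use downward induction on $|U|$. For $|U|=k$ the claim is the definition of a listing. Let $|U|<k$. Since $T$ is finite and $\mathcal I$ is continuous at $U$, we can choose $\varepsilon$ in (6) so small that, for every $w$, the set $U^w$ lies in $\Omega$, has $|U|+1$ elements, and satisfies
$$T(U^w,u+\varepsilon w)\subset T(U,u).$$
The sets
$$A_t:=\{w\in\mathbb S^{p-1}:\mathcal I_{U^w}(t)=u+\varepsilon w\},\qquad t\in T(U,u), \tag{8}$$
are closed. They contain no antipodal pair, because $U^{-w}=U^w$. By the induction hypothesis they cover the sphere at least $N(k-|U|)$ times. Theorem 2.2(i) and (5) finish the proof. $\square$

### 3.1 Lists of indices and nested configurations

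We now prepare the matching construction. Fix a finite set $T$. A *list* is a vector $\lambda\in[0,1]^T$. Its support is $\{t:\lambda_t>0\}$ and its *size* is
$$\nu(\lambda):=|\{t:\lambda_t=1\}|.$$
A list records the indices available to a cluster of points. Fractional entries allow an index to enter or leave continuously.

For $S\subset T$ and a vector $q=(q_1,\dots,q_j)$ of nonnegative integers, let $Y(S;q)$ be the set of $j$-tuples of lists whose supports are pairwise disjoint subsets of $S$, the $i$-th list having size at least $q_i$. It is a union of faces of a cube. For $q=(1,\dots,1)$, the next lemma corresponds to the known connectivity of the complexes $\operatorname{Hom}(K_j,K_{|S|})$ of Babson and Kozlov [4].

**Lemma 3.2** *If $c:=|S|-\sum_iq_i\ge0$, then $Y(S;q)$ is $(c-1)$-connected.*

*Proof.* The set is nonempty, which settles the case $c=0$. If $q=0$, it is star-shaped. In the remaining cases we use induction on $|S|$. Fix $t\in S$ and put $S^-:=S\setminus\{t\}$. Let $e_1,\dots,e_j$ be the unit vectors of $\mathbb R^j$, and let $\Sigma:=\bigcup_i[0,e_i]$. Separating the $t$-th entries of the $j$ lists from the others, we see that $Y(S;q)$ is the union, over those $i$ with $q_i\ge1$, of
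$$Y_i:=\big(Y(S^-;q)\times\Sigma\big)\cup\big(Y(S^-;q-e_i)\times\{e_i\}\big).$$
Since $Y(S^-;q)\subset Y(S^-;q-e_i)$, contracting $\Sigma$ to $e_i$ gives a deformation retraction of $Y_i$ onto $Y(S^-;q-e_i)\times\{e_i\}$. This set is $(c-1)$-connected by induction. Any two distinct $Y_i$ meet in the same set $Y(S^-;q)\times\Sigma$, which is $(c-2)$-connected by induction. Add the $Y_i$ one at a time and apply Theorem 2.2(ii). $\square$

To describe colliding points we use the spherical version [3] of the compactification of Fulton and MacPherson [11]. The few facts required are checked directly.

Let $B$ be a finite set with $|B|\ge2$. A map $z:B\to\mathbb R^p$ is *normalized* if $\sum_bz(b)=0$ and $\sum_b\|z(b)\|_2^2=1$. The normalized maps form a sphere $\mathbb S(B)$ of dimension $p(|B|-1)-1$. Every nonconstant $z$ is carried by a unique homothety to a normalized map $[z]$, which depends continuously on $z$.

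For a nonempty finite set $A$, let $X(A)$ consist of the families $x=(x_B)_{B\subset A,\,|B|\ge2}$, with $x_B\in\mathbb S(B)$, such that
$$x_C=[x_B|_C]\quad\text{whenever }C\subset B\text{ and }x_B|_C\text{ is nonconstant}. \tag{9}$$
Thus $x_B$ shows the points labelled by $B$ at the scale of their own diameter. If $|A|=1$, then $X(A)$ is a single point. For $\emptyset\ne B\subset A$, we denote by $x^B\in X(B)$ the subfamily indexed by subsets of $B$. We record three facts.

- Condition (9) is preserved under limits, so $X(A)$ is a compact subset of $\prod_B\mathbb S(B)$.
- Each injective $z:A\to\mathbb R^p$ defines $\langle z\rangle:=([z|_B])_B\in X(A)$. For $|A|\geq 2$, these elements form the open set $X^\circ(A):=\{x:x_A\text{ is injective}\}$. The map $x\mapsto x_A$ identifies it with an open subset of $\mathbb S(A)$.
- The permutations of $A$ act on $X(A)$ by relabelling, and the action is free. Indeed, if a permutation fixed $x$ and had a cycle $B$ of length at least two, then $x_B$ would be constant.

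A *splitting rule of order $j$* assigns a list $\varphi(\lambda,V,v)$ to every set $V\subset\mathbb R^p$ with $2\le|V|\le j$, every $v\in V$, and every list $\lambda$ with $\nu(\lambda)\ge N(|V|)$. The value must not change when a homothety is applied to $(V,v)$, and two conditions must hold.

**(R1)** The supports of $\varphi(\lambda,V,v)$, $v\in V$, are pairwise disjoint subsets of the support of $\lambda$.

**(R2)** If $m\ge|V|$ and $\nu(\lambda)\ge N(m)$, then $\nu(\varphi(\lambda,V,v))\ge N(m-|V|+1)$.

A rule can be applied repeatedly, from the coarsest scale to the finest. For $|A|\le j$, $x\in X(A)$, $a\in A$ and $\nu(\lambda)\ge N(|A|)$, put $\Phi_A(\lambda,x,a):=\lambda$ if $|A|=1$, and otherwise
$$\Phi_A(\lambda,x,a):=\Phi_D\big(\varphi(\lambda,V,v),\,x^D,\,a\big),\qquad V:=x_A(A),\quad v:=x_A(a),\quad D:=x_A^{-1}(v). \tag{10}$$
This recursion is well defined by (R2), since $|D|\le|A|-|V|+1<|A|$. It also makes sense when $|A|=j+1$ and $x\notin X^\circ(A)$, because then $|V|\le j$. In both cases it is unaffected by relabelling, and induction on $|A|$ gives the following properties.

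**(P1)** The supports of $\Phi_A(\lambda,x,a)$, $a\in A$, are pairwise disjoint subsets of the support of $\lambda$.

**(P2)** If $m\ge|A|$ and $\nu(\lambda)\ge N(m)$, then $\nu(\Phi_A(\lambda,x,a))\ge N(m-|A|+1)$.

A partition $P$ of $A$ is a *cluster partition* for $x$ if $x_{B\cup\{c\}}$ is constant on $B$ for all $B\in P$ and $c\in A\setminus B$. For fixed $P$, this is a closed condition on $x$. By (9), the fibres of $x_A$ form a cluster partition. The next lemma says that (10) may be evaluated first among the clusters and then inside each of them.

**Lemma 3.3** *Let $P$ be a cluster partition for $x\in X(A)$, and let $R\subset A$ contain exactly one element of each block. Let $a\in B\in P$ and $R\cap B=\{b\}$. Whenever the left side is defined,*
$$\Phi_A(\lambda,x,a)=\Phi_B\big(\Phi_R(\lambda,x^R,b),\,x^B,\,a\big). \tag{11}$$

*Proof.* The identity is trivial if $P$ has one block or only singleton blocks. In the other cases the right side is defined by (P2), since $|B|\le|A|-|R|+1$, and we use induction on $|A|$.

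The map $x_A$ is constant on every block $C$. Otherwise, for $c\notin C$, (9) would make $x_{C\cup\{c\}}$ nonconstant on $C$. With $V,v,D$ as in (10), it follows that $x_A(R)=V$, $x_A(b)=v$ and $x_R=[x_A|_R]$. Put $\mu:=\varphi(\lambda,V,v)$. By (10) and invariance under homotheties,
$$\Phi_A(\lambda,x,a)=\Phi_D(\mu,x^D,a),\qquad \Phi_R(\lambda,x^R,b)=\Phi_{R\cap D}(\mu,x^{R\cap D},b).$$
The blocks contained in $D$ form a cluster partition for $x^D$, and $R\cap D$ contains one element of each. The induction hypothesis for $D$ gives (11). $\square$

### 3.2 The optimal construction

The following proposition is the central step. As is customary with these compactifications (cf. [17]), the values for fewer points prescribe the values at the collisions. The point is that the numbers (5) leave enough room to extend the prescribed values, simultaneously for all input lists.

**Proposition 3.1** *For every $j\ge1$ there is a splitting rule of order $j$ such that $\Phi_A(\lambda,x,a)$ is continuous in $(\lambda,x)$ whenever $|A|\le j$.*

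*Proof.* For $j=1$ there is nothing to define. Suppose that such a rule of order $j-1$ is given. Put
$$A:=\{1,\dots,j\},\qquad Q:=\{\lambda:\nu(\lambda)\ge N(j)\},\qquad Z:=X(A)\setminus X^\circ(A).$$
Formula (10) defines $\Psi(\lambda,x):=(\Phi_A(\lambda,x,a))_{a\in A}$ on $Q\times Z$. This map is equivariant under the permutations of $A$, which act trivially on $Q$ and permute the $j$ output lists.

*Step 1: $\Psi$ is continuous on $Q\times Z$.* Let $(\lambda^{(r)},x^{(r)})\to(\lambda,x)$ in $Q\times Z$. After splitting the sequence into finitely many subsequences, we may assume that the fibres of $x^{(r)}_A$ form the same partition $P$ for all $r$. Then $2\le|P|<j$, and $P$ is a cluster partition for $x$ as well. Hence (11) holds, with the same $R$ and $B$, along the sequence and at the limit. Its right side is continuous because $|R|<j$ and $|B|<j$.

*Step 2: extension to $Q\times X(A)$.* The set $Q$ is the union of the faces
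$$F=\{\lambda\in[0,1]^T:\ \lambda=1\text{ on }S_0,\ \lambda=0\text{ outside }S_1\},\qquad S_0\subset S_1\subset T,\quad |S_0|\ge N(j).$$
For such a face, let $m\ge j$ be the largest integer with $N(m)\le|S_0|$, and put
$$q:=N(m-j+1),\qquad Y_F:=Y(S_1;q,\dots,q).$$
If $F_1$ is a face of $F$, then $Y_{F_1}\subset Y_F$. Moreover, $\Psi(F\times Z)\subset Y_F$ by (P1) and (P2).

We extend $\Psi$ to a continuous equivariant map $F\times X(A)\to Y_F$, treating the faces in order of increasing dimension. When $F$ is reached, $\Psi$ is already defined, with values in $Y_F$, on the closed invariant complement of $(\operatorname{ri}F)\times X^\circ(A)$ in $F\times X(A)$. Here $\operatorname{ri}$ denotes relative interior. The set that remains is a manifold of dimension
$$|S_1|-|S_0|+p(j-1)-1 .$$
Since $2^{j-1}-j\ge j-2\geq 0$, we have
$$N(m)-jq=p\,2^{m-j}(2^{j-1}-j)+(p-1)(j-1)\ \ge\ p(j-1)-1. \tag{12}$$
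As $|S_0|\ge N(m)$, the dimension above is at most $c:=|S_1|-jq$. In particular $c\geq 0$, and $Y_F$ is $(c-1)$-connected by Lemma 3.2. The action on $F\times X(A)$ is free, so Corollary 2.1 provides the extension. There are finitely many faces, so the resulting map is continuous on $Q\times X(A)$.

*Step 3: the new rule.* For $|V|=j$, choose a bijection $z:A\to V$ and let $\varphi(\lambda,V,v)$ be the component of $\Psi(\lambda,\langle z\rangle)$ labelled by $z^{-1}(v)$. By equivariance this does not depend on $z$, and it is invariant under homotheties. Conditions (R1) and (R2) follow from $\Psi(F\times X(A))\subset Y_F$, applied to the face with $S_0=\{t:\lambda_t=1\}$ and $S_1=\{t:\lambda_t>0\}$. For the enlarged rule, (10) reproduces $\Psi$ on all of $Q\times X(A)$, so $\Phi_A$ is continuous. The other sets of cardinality $j$ follow by relabelling. $\square$

The space $X(A)$ compares only configurations of equal cardinality. The last lemma compares sets that are close in the Hausdorff distance, whose cardinalities and fine structures may differ.

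**Lemma 3.4** *Fix a splitting rule of order $k$. Let $|A|,|\widetilde A|\le m\le k$ and $\nu(\lambda)\ge N(m)$. Let $z_r:A\to\mathbb R^p$ and $\tilde z_r:\widetilde A\to\mathbb R^p$ be injective maps with $\langle z_r\rangle\to x$ and $\langle\tilde z_r\rangle\to\tilde x$. Put $\delta_r:=d_H(z_r(A),\tilde z_r(\widetilde A))$. Suppose that $a\in A$ and $\tilde a\in\widetilde A$ satisfy $z_r(a)\ne\tilde z_r(\tilde a)$ and*
$$\frac{\delta_r}{\|z_r(a)-\tilde z_r(\tilde a)\|}\longrightarrow0. \tag{13}$$
*Then $\Phi_A(\lambda,x,a)$ and $\Phi_{\widetilde A}(\lambda,\tilde x,\tilde a)$ have disjoint supports.*

*Proof.* We have $\|z_r(a)-\tilde z_r(\tilde a)\|\le\operatorname{diam}z_r(A)+\delta_r$. Hence (13) forces $|A|\ge2$ and $\delta_r/\operatorname{diam}z_r(A)\to0$. By symmetry, $|\widetilde A|\ge2$. The case $m=1$ is therefore vacuous, and we use induction on $m$.

Apply to both $z_r$ and $\tilde z_r$ the homothety that normalizes $z_r$. The hypotheses are unchanged, and now $z_r\to x_A$ and $\delta_r\to0$. Along a subsequence, $\tilde z_r$ converges to a map $\tilde z$ whose range is $V:=x_A(A)$. In particular $\tilde z$ is nonconstant and $\tilde x_{\widetilde A}=[\tilde z]$. Put
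$$v:=x_A(a),\qquad\tilde v:=\tilde z(\tilde a),\qquad D:=x_A^{-1}(v),\qquad\widetilde D:=\tilde z^{-1}(\tilde v).$$
By (10) and invariance under homotheties, the two lists in the statement are
$$\Phi_D\big(\varphi(\lambda,V,v),x^D,a\big)\qquad\text{and}\qquad\Phi_{\widetilde D}\big(\varphi(\lambda,V,\tilde v),\tilde x^{\widetilde D},\tilde a\big).$$
If $v\ne\tilde v$, their supports are disjoint by (R1) and (P1).

Suppose that $v=\tilde v$. For large $r$, a point of $\tilde z_r(\widetilde A)$ within distance $\delta_r$ of $z_r(D)$ must belong to $\tilde z_r(\widetilde D)$, and the same holds with the roles reversed. Thus $d_H(z_r(D),\tilde z_r(\widetilde D))\le\delta_r$. Both $D$ and $\widetilde D$ have at most $m_1:=m-|V|+1<m$ elements, and $\nu(\varphi(\lambda,V,v))\ge N(m_1)$ by (R2). The induction hypothesis, applied to $z_r|_D$, $\tilde z_r|_{\widetilde D}$ and this common list, finishes the proof. $\square$

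**Theorem 3.1** *Let $p,k\ge1$ and let $T$ be a set. The following are equivalent:*

*(i) There is a Lipschitz relaxed indexation $CL_k(\mathbb R^p)\to(\mathbb R^p)^T$.*

*(ii) There is a continuous listing $CL_k(\mathbb R^p)\to(\mathbb R^p)^T$.*

*(iii) $|T|\ge p(2^{k-1}-1)+1$.*

*Proof.* Clearly (i) implies (ii). Lemma 3.1, applied to a singleton $U$, shows that (ii) implies (iii).

Assume (iii). Extra indices can repeat the value of another index, so we may suppose that $|T|=N(k)$. Take a rule of order $k$ from Proposition 3.1, and let $\mathbf 1$ be the list with all entries equal to $1$. For a marked set $(U,u)$ with $|U|\ge2$, choose as $\chi(U,u)$ any $t$ with $\varphi(\mathbf 1,U,u)_t=1$. Such a $t$ exists by (R2). Colour the singletons arbitrarily. In both cases, for every bijection $z:A\to U$,
$$\Phi_A\big(\mathbf 1,\langle z\rangle,z^{-1}(u)\big)_{\chi(U,u)}=1. \tag{14}$$
By Lemma 2.1, it suffices to show that $\chi$ is an $L$-colouring for some $L$.

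Otherwise, for each $r\in\mathbb N$ there are marked sets $(U_r,u_r)$ and $(\widetilde U_r,\tilde u_r)$ of the same colour with
$$\|u_r-\tilde u_r\|>r\,d_H(U_r,\widetilde U_r).$$
Passing to a subsequence, assume that the colour $t$ and both cardinalities do not depend on $r$. Choose bijections $z_r:A\to U_r$ and $\tilde z_r:\widetilde A\to\widetilde U_r$ with $z_r(a)=u_r$ and $\tilde z_r(\tilde a)=\tilde u_r$, for fixed $a$ and $\tilde a$. By compactness we may assume that $\langle z_r\rangle\to x$ and $\langle\tilde z_r\rangle\to\tilde x$. Continuity and (14) give
$$\Phi_A(\mathbf 1,x,a)_t=1=\Phi_{\widetilde A}(\mathbf 1,\tilde x,\tilde a)_t,$$
contrary to Lemma 3.4 with $m=k$. $\square$

Stability analysis usually takes place around a nominal set. There the count is exact as well.

**Corollary 3.1** *Let $U_0\in CL_k(\mathbb R^p)$ have $j$ elements. A Lipschitz relaxed indexation exists on some neighbourhood of $U_0$ if and only if*
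$$|T|\ge j\,N_p(k-j+1).$$
*The same condition characterizes the existence of a continuous listing on some neighbourhood of $U_0$.*

*Proof.* Necessity follows from Lemma 3.1, because the $j$ sets $T(U_0,u)$ are disjoint.

For sufficiency, choose $\rho>0$ so that distinct points of $U_0$ are at least $5\rho$ apart. If $d_H(U,U_0)<\rho$, then $U$ is the disjoint union of the nonempty sets
$$U(u):=\{y\in U:\|y-u\|<\rho\},\qquad u\in U_0,$$
and each of them has at most $k-j+1$ elements. If $\widetilde U$ is another such set, then $d_H(U,\widetilde U)<2\rho$, while points attached to different elements of $U_0$ are more than $3\rho$ apart. Hence $d_H(U(u),\widetilde U(u))\le d_H(U,\widetilde U)$. Apply Theorem 3.1 to each $U(u)$, with its own block of $N_p(k-j+1)$ indices. $\square$

**Remark 3.1** For $p=1$ and $k=3$, an optimal indexation can be written down. If $U=\{y_1,y_2,y_3\}$ with $y_1\le y_2\le y_3$, put $e:=\min\{y_2-y_1,\,y_3-y_2\}$ and
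$$\mathcal I_U:=(y_1,\ y_1+e,\ y_3-e,\ y_3).$$
Each point of a two-point set is listed twice, as Lemma 3.1 demands.

## 4 The case of a prescribed Lipschitz constant

The Lipschitz constant in Theorem 3.1 comes from compactness and is not explicit. In this section we fix the constant instead. Let $p,k\ge2$, and let $N_p(k,L)$ be the least cardinality of a set $T$ admitting an $L$-Lipschitz relaxed indexation on $CL_k(\mathbb R^p)$.

The construction uses three familiar devices: random axis-parallel cuts, as in the Mondrian process [16]; shifted grids and scales, as in [10]; and the passage from a fractional cover to an integral one at a logarithmic cost (cf. [15]). In the next two lemmas the norm is $\|\cdot\|_\infty$, and
$$\frac1{12pk}\le\varepsilon\le\frac1{12p},\qquad\beta:=\frac12-3p\varepsilon .$$
Given an asymmetric relation $\succ$ on $\mathbb R^p$, we say that $u$ *dominates* a finite set $W\not\ni u$ if, for each $w\in W$,
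$$y\succ z\quad\text{whenever}\quad\|y-u\|\le\varepsilon\|w-u\|\ \text{ and }\ \|z-w\|\le\varepsilon\|w-u\|.$$

**Lemma 4.1** *There is a random asymmetric relation on $\mathbb R^p$ with the following property. For every $u\in[0,1]^p$ and every finite $W\subset[0,1]^p\setminus\{u\}$, the point $u$ dominates $W$ on an event of probability at least $\beta^{|W|}$.*

*Proof.* Choose $i\in\{1,\dots,p\}$, $\tau\in[-1,2]$ and $\eta\in\{-1,1\}$ uniformly and independently. The associated *cut* is the function $h$ equal to $\eta$ where $y_i\ge\tau$ and to $-\eta$ elsewhere. Take a sequence of independent cuts. Declare $y\succ z$ if some cut distinguishes $y$ from $z$, and the first one that does has $h(y)=1$.

We use induction on $|W|$, the case $W=\emptyset$ being trivial. Let $r:=\max_{w\in W}\|w-u\|$, and let $[\alpha_i,\omega_i]$ be the smallest interval containing the $i$-th coordinates of $W\cup\{u\}$. Then $\ell:=\sum_i(\omega_i-\alpha_i)\ge r$.

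Call a cut *relevant* if $\tau\in[\alpha_i-\varepsilon r,\omega_i+\varepsilon r]$. Every other cut is constant on the $\varepsilon r$-neighbourhood of $W\cup\{u\}$. Call a cut *good* if
$$\alpha_i+\varepsilon r<\tau<\omega_i-\varepsilon r,\qquad|\tau-u_i|>\varepsilon r,\qquad h(u)=1.$$
The first relevant cut is good with probability at least
$$\frac12\cdot\frac{\ell-4p\varepsilon r}{\ell+2p\varepsilon r}\ \ge\ \beta .$$
A good cut equals $1$ on the ball of radius $\varepsilon r$ around $u$. It equals $-1$ on the ball of the same radius around some $w_0\in W$ whose $i$-th coordinate is $\alpha_i$ or $\omega_i$. So $u$ dominates $W$ provided that it dominates $W\setminus\{w_0\}$ for the relation defined by the subsequent cuts. Those cuts form an independent copy of the original sequence, and the induction hypothesis applies. $\square$

Marked sets occur at infinitely many positions and scales. The next lemma encodes them by finitely many patterns, so that finitely many relations suffice.

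**Lemma 4.2** *There is a $(4/\varepsilon)$-colouring with at most $C_pk^5\beta^{1-k}$ colours, where $C_p$ depends only on $p$.*

*Proof.* Put $\theta:=8pk$ and $\xi:=\theta^{-2k-1}$. We attach to each marked set $(U,u)$ two shifts and a code.

*Step 1: the shift of scales.* For $s\in\{0,\dots,k-1\}$ and $i\in\mathbb Z$, let $\rho_i:=\theta^{2(s+ki)}$. The intervals $[\rho_i/\theta,\theta\rho_i)$, taken over all pairs $(s,i)$, are disjoint. There are at most $k-1$ distances $\|w-u\|$ with $w\in U\setminus\{u\}$, so we can fix an $s$ whose intervals contain none of them. Put
$$W_i:=\{w\in U:\rho_{i-1}\le\|w-u\|<\rho_i\}.$$
Then
$$\theta\rho_{i-1}\le\|w-u\|<\rho_i/\theta\qquad\text{for all }w\in W_i. \tag{15}$$
Call $i$ *active* if $W_i\ne\emptyset$. Let $i_1>\dots>i_q$ be the active integers, so that $q\le k-1$.

*Step 2: the shift of grids.* For $j\in\{0,\dots,pk-1\}$, consider the grid of cubes of side $\rho_i$ with vertex set $\rho_i\big(\mathbb Z^p+\frac j{pk}(1,\dots,1)\big)$. For each active $i$ and each coordinate, at most one $j$ places a grid hyperplane normal to that coordinate at distance less than $\rho_i/(2pk)=4\rho_i/\theta$ from $u$. At most $p(k-1)$ values of $j$ are excluded in this way, and we fix one that is not. Let $\psi_l$ be the homothety taking the cube of side $\rho_{i_l}$ that contains $u$ onto $[0,1]^p$. By (15), that cube also contains $W_{i_l}$.

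*Step 3: the code.* Round $\psi_l(u)$ and the points of $\psi_l(W_{i_l})$ to nearest points of $\xi\mathbb Z^p\cap[0,1]^p$. This gives a point $\hat u_l$ and a set $Z_l$. By (15), the distances from $\psi_l(u)$ to the points of $\psi_l(W_{i_l})$ are at least $\theta^{1-2k}>\xi$, so $\hat u_l\notin Z_l$. The *code* of $(U,u)$ is the sequence $(\hat u_l,Z_l)_{l\le q}$, and it satisfies $\sum_l|Z_l|\le k-1$.

A code can be written as a word of at most $2k$ lattice points, each with one of two marks. The number of codes is therefore at most
$$M:=\big(2(\xi^{-1}+1)^p+1\big)^{2k},$$
and $\log M$ is at most $k^3$ times a constant depending on $p$.

*Step 4: the colours.* Let $R:=\lfloor\beta^{1-k}\log M\rfloor+1$. Take independent copies $\succ_{t,l}$, for $t\le R$ and $l\le k-1$, of the relation in Lemma 4.1. Say that $t$ *accepts* a code if $\hat u_l$ dominates $Z_l$ under $\succ_{t,l}$ for every $l\le q$. Each $t$ accepts a given code with probability at least $\beta^{k-1}$, and $M(1-\beta^{k-1})^R<1$. Hence we can fix the relations so that every code is accepted by some $t$.

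Give $(U,u)$ the colour $(s,j,t)$, where $t$ accepts its code. This uses at most $pk^2R\le C_pk^5\beta^{1-k}$ colours.

*Step 5: verification of (7).* Let $(U,u)$ and $(\widetilde U,\tilde u)$ have the same colour $(s,j,t)$. Put $r:=\|u-\tilde u\|$ and $\delta:=d_H(U,\widetilde U)$, and suppose that $\delta<\varepsilon r/4$. Choose $w\in U$ and $\tilde w\in\widetilde U$ with $\|w-\tilde u\|\le\delta$ and $\|\tilde w-u\|\le\delta$. Both $\|w-u\|$ and $\|\tilde w-\tilde u\|$ lie in $[3r/4,5r/4]$. Let $i$ be such that $w\in W_i$. Then (15) gives $\tilde w\in\widetilde W_i$ and
$$\theta\rho_{i-1}/2\le r<2\rho_i/\theta. \tag{16}$$

Every distance from $u$ to a point of $U$ differs by at most $r+\delta<\rho_i$ from a distance from $\tilde u$ to a point of $\widetilde U$, and conversely. By (15), the two marked sets therefore have the same active integers above $i$. So $i$ occupies the same position $l$ in both sequences of active integers. By (16) and Step 2, the points $u$ and $\tilde u$ lie in the same cube of side $\rho_i$, so they also share $\psi_l$.

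Apply $\psi_l$ to all these points, keeping the notation. Now $r\ge\theta^{1-2k}/2$, and hence $\xi\le\varepsilon r/4$. If $\hat w\in Z_l$ is the rounding of $w$, then
$$\|\hat w-\hat u_l\|\ge r-\delta-\xi\ge\frac r2,\qquad\|u-\hat u_l\|\le\frac{\varepsilon r}2,\qquad\|\tilde u-\hat w\|\le\delta+\xi\le\frac{\varepsilon r}2 .$$
Since $t$ accepts the code of $(U,u)$, we get $u\succ_{t,l}\tilde u$. By symmetry $\tilde u\succ_{t,l}u$, a contradiction. $\square$

**Theorem 4.1** *Let $p\ge2$ and fix any norm on $\mathbb R^p$. There are constants $c,C,L_0>0$, depending only on $p$ and the norm, such that*
$$\Big(2+\frac cL\Big)^{k-1}\le N_p(k,L)\le C\,k^5\Big(2+\frac CL\Big)^{k-1}\qquad\text{for all }k\ge2,\ L\ge L_0 .$$

*Proof.* By Lemmas 4.2 and 2.1 and the equivalence of norms, $C_pk^5\beta^{1-k}$ indices suffice for the Lipschitz constant $\gamma_1/\varepsilon$, where $\gamma_1\geq 1$ depends only on $p$ and the norm. Put $L_0:=12p\gamma_1$ and, for $L\ge L_0$, take
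$$\varepsilon:=\max\{\gamma_1/L,\ 1/(12pk)\}.$$
We have $1/\beta\le2+24p\varepsilon$. This gives the upper bound when $\varepsilon=\gamma_1/L$. In the other case, $\beta^{1-k}\le(2+2/k)^{k-1}\le e\,2^{k-1}$, which gives it too.

For the lower bound, take an $L$-Lipschitz listing with $T$ finite and $L\ge1$. In the Euclidean norm it is $h$-Lipschitz for some positive integer $h\le L/c$, with $c$ depending only on the norm. Let $w_i$, $i\in\mathbb Z/(2h+1)\mathbb Z$, be unit vectors in a plane, each obtained from the preceding one by a rotation through the angle $2\pi h/(2h+1)$. With $\alpha:=\pi/(4h+2)$,
$$\|w_i-w_{i+1}\|_2=2\cos\alpha\ >\ 2h\sin\alpha=h\,\|w_i+w_{i+1}\|_2 .$$

Now repeat the proof of Lemma 3.1, with $\varepsilon$ as chosen there. The Euclidean Hausdorff distance between $U^{w_i}$ and $U^{w_{i+1}}$ is at most $\varepsilon\|w_i+w_{i+1}\|_2$. So no set $A_t$ in (8) contains two consecutive $w_i$, and each contains at most $h$ of these $2h+1$ vectors. Counting incidences gives
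$$h\,|T(U,u)|\ge\sum_i|T(U^{w_i},u+\varepsilon w_i)| .$$
Downward induction yields $|T(U,u)|\ge(2+1/h)^{k-|U|}$. Take $U$ to be a singleton. $\square$

**Remark 4.1** Since $N_p(k)\le p\,2^{k-1}$, the Lipschitz constant of an indexation with the minimal number of indices must grow at least linearly in $k$, for fixed $p\ge2$. By Theorem 4.1, a constant of order $k$ is attained with $O(k^52^k)$ indices. We do not know whether it is attained with exactly $N_p(k)$.

## 5 Application to feasible sets

We return to systems (1) and (2). Let $\mathbb R^n$ have any norm, with dual norm $\|\cdot\|_*$ and associated distance $d_*$. Give $\mathbb R^{n+1}$ the norm $\max\{\|a\|_*,|b|\}$. A *Slater point* of a finite system is a point satisfying all its inequalities strictly.

For finite $U$ and $x_0\in\mathcal F(U)$, the main formula of [5] reads
$$\operatorname{lip}\mathcal F(U,x_0)=\frac{\|x_0\|+1}{d_*\big(0,\{a:(a,a'x_0)\in\operatorname{conv}U\}\big)}, \tag{17}$$
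with $1/0=+\infty$ and $1/\infty=0$. For finite $T$, [8, Theorem 1] gives the same formula for $\operatorname{lip}\mathcal F^T(\sigma,x_0)$, with $\operatorname{rge}\sigma$ in place of $U$. Theorem 3.1 now places the whole Hausdorff model inside a single finite-dimensional Chebyshev model.

**Corollary 5.1** *Let $|T|=(n+1)(2^{k-1}-1)+1$. There is a Lipschitz mapping $\mathcal I:CL_k(\mathbb R^{n+1})\to(\mathbb R^{n+1})^T$ such that $\mathcal F=\mathcal F^T\circ\mathcal I$, the systems $U$ and $\mathcal I_U$ have the same Slater points, and*
$$\operatorname{lip}\mathcal F^T(\mathcal I_U,x_0)=\operatorname{lip}\mathcal F(U,x_0)\qquad\text{for all }U\text{ and all }x_0\in\mathcal F(U).$$

*Proof.* Take $\mathcal I$ from Theorem 3.1 with $p=n+1$. By (3), $\operatorname{conv}\operatorname{rge}\mathcal I_U=\operatorname{conv}U$. The feasible set, the Slater points and (17) depend only on this convex hull. $\square$

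One may hope to save many indices by giving up (3), so that inequalities can be rescaled and redundant ones dropped. Our last result rules this out.

Let $\mathcal S_k$ be the set of all $U\in CL_k(\mathbb R^{n+1})$ having the origin as a Slater point. Let $M(n,k)$ be the least cardinality of a finite set $T$ admitting a continuous mapping $\mathcal S_k\ni U\mapsto\sigma_U\in(\mathbb R^{n+1})^T$ such that every $\sigma_U$ has a Slater point and $\mathcal F^T(\sigma_U)=\mathcal F(U)$.

**Theorem 5.1** *For $n\ge2$ and $k\ge1$,*
$$(n-1)(2^{k-1}-1)+1\ \le\ M(n,k)\ \le\ n(2^{k-1}-1)+1 .$$
*The upper bound is an equality whenever $k\le n$.*

*Proof.* For $U\in\mathcal S_k$, the set $V(U):=\{a/b:(a,b)\in U\}\in CL_k(\mathbb R^n)$ depends continuously on $U$. Take $\mathcal I$ from Theorem 3.1 with $p=n$, and put $\sigma_U(t):=(\mathcal I_{V(U)}(t),1)$. This proves the upper bound.

Conversely, let $U\mapsto\sigma_U$ be as in the definition of $M(n,k)$. For $V\in CL_k(\mathbb R^n)$, write $\sigma_{V\times\{1\}}=(a_t,b_t)_{t\in T}$. The origin is interior to the feasible set, so $b_t>0$ if $a_t\ne0$. The existence of a Slater point gives $b_t>0$ if $a_t=0$. Hence $\mathcal J_V(t):=a_t/b_t$ is continuous in $V$. The sets $V$ and $\operatorname{rge}\mathcal J_V$ have the same polar, and the bipolar theorem gives
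$$\operatorname{conv}(V\cup\{0\})=\operatorname{conv}(\operatorname{rge}\mathcal J_V\cup\{0\}).$$
So every nonzero vertex of $\operatorname{conv}(V\cup\{0\})$ lies in $\operatorname{rge}\mathcal J_V$. In particular, $V\subset\operatorname{rge}\mathcal J_V$ whenever $V$ is linearly independent or is contained in $\mathbb S^{n-1}$.

If $k\le n$, the linearly independent sets are dense in $CL_k(\mathbb R^n)$. Since $T$ is finite, the inclusion $V\subset\operatorname{rge}\mathcal J_V$ passes to the limit. Thus $\mathcal J$ is a continuous listing, and $|T|\ge N_n(k)$ by Theorem 3.1.

For arbitrary $k$, let $\Omega\subset CL_k(\mathbb R^{n-1})$ consist of the sets contained in the open Euclidean unit ball. For $W\in\Omega$, put
$$V:=\Big\{\Big(y,\sqrt{1-\|y\|_2^2}\Big):y\in W\Big\}\subset\mathbb S^{n-1},$$
and delete the last coordinate of each $\mathcal J_V(t)$. This defines a continuous listing on the open set $\Omega$, which contains singletons. Lemma 3.1 gives $|T|\ge N_{n-1}(k)$. $\square$

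**Remark 5.1** The systems used in the last paragraph are finite parts of the standard linearization
$$a'x\le a'z-f(z),\qquad a\in\partial f(z),$$
of the convex inequality $f(x):=\|x\|_2-1\le0$. So the exponential lower bound already holds for the cutting-plane models of a single convex inequality. The exact value of $M(n,k)$ for $k>n$ is left open.

## References

1. J.M. Aarts, R.J. Fokkink, H. Vermeer, Variations on a theorem of Lusternik and Schnirelmann. *Topology* 35 (1996), 1051–1056.
2. J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*. Birkhäuser, Boston, 1990.
3. S. Axelrod, I.M. Singer, Chern–Simons perturbation theory II. *J. Differential Geom.* 39 (1994), 173–213.
4. E. Babson, D.N. Kozlov, Complexes of graph homomorphisms. *Israel J. Math.* 152 (2006), 285–312.
5. G. Beer, M.J. Cánovas, M.A. López, J. Parra, Lipschitz modulus of linear and convex inequality systems with the Hausdorff metric. *Math. Program.* 189 (2021), 75–98. arXiv:1907.02375.
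6. A. Björner, Topological methods. In: *Handbook of Combinatorics*, Elsevier, Amsterdam, 1995, 1819–1872.
7. K. Borsuk, *Theory of Retracts*. PWN, Warsaw, 1967.
8. M.J. Cánovas, F.J. Gómez-Senent, J. Parra, Regularity modulus of arbitrarily perturbed linear inequality systems. *J. Math. Anal. Appl.* 343 (2008), 315–327.
9. M.J. Cánovas, R. Henrion, M.A. López, J. Parra, Indexation strategies and calmness constants for uncertain linear inequality systems. In: *The Mathematics of the Uncertain*, Springer, 2018, 831–843.
10. T.M. Chan, S. Har-Peled, M. Jones, On locality-sensitive orderings and their applications. *SIAM J. Comput.* 49 (2020), 583–600.
11. W. Fulton, R. MacPherson, A compactification of configuration spaces. *Ann. of Math.* 139 (1994), 183–225.
12. B. Hayes, C. Saitis, G. Fazekas, The responsibility problem in neural networks with unordered targets. arXiv:2304.09499 (2023).
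13. M. Hujter, Z. Lángi, On the multiple Borsuk numbers of sets. *Israel J. Math.* 199 (2014), 219–239. arXiv:1206.0892.
14. A. Ornelas, Parametrization of Carathéodory multifunctions. *Rend. Sem. Mat. Univ. Padova* 83 (1990), 33–44.
15. L. Lovász, On the ratio of optimal integral and fractional covers. *Discrete Math.* 13 (1975), 383–390.
16. D.M. Roy, Y.W. Teh, The Mondrian process. In: *Advances in Neural Information Processing Systems* 21, 2008.
17. P. Salvatore, Configuration spaces with summable labels. In: *Cohomological Methods in Homotopy Theory*, Progr. Math. 196, Birkhäuser, 2001, 375–395.
18. Y. Zhang, J. Hare, A. Prügel-Bennett, FSPool: learning set representations with featurewise sort pooling. In: *International Conference on Learning Representations*, 2020.
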